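# A Simple Proof of a Corrected Null Distribution for the Wasserstein F-test with Gaussian Outcomes

Claude

*Autonomous unpublished manuscript*

## Summary

Auddy, Cai & Li (2024) use a Wasserstein F-statistic to test whether gene co-expression depends on covariates. Their main theorem encloses its null distribution function between two rescalings of a $\chi^2$ mixture, with relative error of order $(d/N)^{1/2}$ for $d$ genes and $N$ cells. The theorem is false as printed, and remains false after a missing normalizing factor is restored, so it cannot be proved at its stated strength. This paper proves a corrected version for fixed covariates and independent, centred Gaussian cells with a common covariance matrix. The corrected bound holds at all sample sizes and needs no eigenvalue gap. It has an additive error, and its relative error has further terms for small cell counts, unequal cell counts and high leverage. The rate $(d/N)^{1/2}$ is recovered, in probability, when $n$ individuals have $m$ cells each, $n=O(dm)$, and the leverages are $O(d/n)$. The proof rests on two variance calculations and an integration by parts. Counterexamples show that each change is needed, except possibly the leverage term.

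*Some key words:* Chi distribution; Common principal components; Fréchet regression; Stein's method; Wasserstein distance.

## 1. Introduction

Population-scale single-cell studies measure many cells from each of many donors (Yazar et al., 2022). Each donor therefore has an estimated covariance matrix of gene expression, which can be compared with covariates such as age. A test of association must account for the error in these estimates.

Petersen & Müller (2019) introduced Fréchet regression for outcomes in a metric space, and Petersen et al. (2021) gave an F-test for univariate densities. Xu & Li (2024, 2025) obtained weighted $\chi^2$ limits for random covariance matrices that are observed exactly, and examined estimated matrices by simulation. Song et al. (2026) treated general metric spaces using random multipliers. The closest work is Auddy, Cai & Li (2024), hereafter ACL, who estimate the matrices under the common principal components model of Flury (1984). Their Theorem 2 gives a finite-sample bound on the null distribution. We know of no other proof of that bound.

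In this paper, we show that the bound is false and prove a replacement under the same Gaussian model. The simplification comes from working with the square root of the statistic. This is a Euclidean norm, so the triangle inequality separates three errors: bias, estimation of the eigenvectors, and non-normality. The first is computed exactly, the second is a variance, and the third yields to integration by parts. The delta method and the concentration inequality for sample covariance matrices used by ACL are not needed. The only outside results, beyond elementary facts about normal samples, are the Hoffman–Wielandt inequality and Kantorovich duality.

Several ideas are borrowed. Lemma 1 is an identity of the type studied by Stein (1986). The interpolation in Lemma 2 follows the Stein kernel arguments of Nourdin et al. (2010) and Ledoux et al. (2015). Lemma 3 is a variance version of the increment bounds of Schechtman (2006) and Liaw et al. (2017). All three are proved here. Passing from a Wasserstein bound to distribution functions is standard; Xia et al. (2026) do so for the classical F-test.

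## 2. Distributional Regression with Estimated Covariance Matrices

### 2.1. *Data and estimators*

Individual $i=1,\dots,n$ has fixed covariates $X_i\in\mathbb R^p$ and two batches of cells $Y^{(1)}_{ij},Y^{(2)}_{ij}\in\mathbb R^d$, for $j=1,\dots,m_i$. As in ACL, the means are taken to be zero. The null hypothesis is

$$H_0:\ \text{all cells are independent } N_d(0,\Sigma_0),$$

where $\Sigma_0\ne0$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d\ge0$. Put $\Lambda=\operatorname{diag}(\lambda_k)$, $N=\sum_i m_i$ and $\varepsilon=(d/N)^{1/2}$.

Let $S$ be the sample covariance matrix of the pooled first batches. We use the divisor $N-1$, which does not affect the eigenvectors. Let $\widehat U=(\widehat u_1,\dots,\widehat u_d)$ hold orthonormal eigenvectors of $S$, in decreasing order of eigenvalue. The second batches give the standard deviations

$$\widehat\gamma_{ik}=\Big\{\frac1{m_i}\sum_{j=1}^{m_i}(\widehat u_k^\top Y^{(2)}_{ij})^2\Big\}^{1/2},$$

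which form the columns of $\widehat\Gamma\in\mathbb R^{d\times n}$, one column per individual.

### 2.2. *The test statistic*

Assume that $\widehat\Sigma_X=n^{-1}\sum_i(X_i-\bar X)(X_i-\bar X)^\top$ is invertible. Let $Z_X$ have columns $\widehat\Sigma_X^{-1/2}(X_i-\bar X)$, and put

$$Q=n^{-1/2}Z_X^\top,\qquad H=QQ^\top .$$

Then $Q^\top Q=I_p$ and $Q^\top\mathbf 1=0$. The $i$th row $q_i^\top$ of $Q$ has squared norm $H_{ii}$, the leverage of individual $i$.

Fréchet regression fits the $k$th standard deviation at $X_j$ by $\sum_i(n^{-1}+H_{ij})\widehat\gamma_{ik}$, and at $\bar X$ by $n^{-1}\sum_i\widehat\gamma_{ik}$. For centred normal laws with common eigenvectors, the Wasserstein distance is the Euclidean distance between the standard deviations. The sum over $j$ of the squared distances between the two fits is therefore

$$\widehat F_*=\|\widehat\Gamma H\|_{\rm F}^2=\|\widehat\Gamma Q\|_{\rm F}^2. \tag{1}$$

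This calculation presumes that the fitted standard deviations are nonnegative. The quadratic form (1) is the quantity that ACL analyse, and we take it as the definition in all cases.

## 3. Null Distribution of the Wasserstein F-test

### 3.1. *The printed bound*

Let $D=\operatorname{diag}(1/m_1,\dots,1/m_n)$. ACL define $\widetilde F_*=\sum_{k,s}\eta^*_{ks}(\chi_1^2)_{ks}$, where the $\chi^2_1$ variables are independent and $\eta^*_{k1},\dots,\eta^*_{kp}$ are the eigenvalues of $\lambda_kZ_XDZ_X^\top/2$. Their Theorem 2 asserts that, for some constant $C>0$ and all $x\in\mathbb R$,

$$\mathbb P\{\widetilde F_*\le x(1-C\varepsilon)\}\le\mathbb P(\widehat F_*\le x)\le\mathbb P\{\widetilde F_*\le x(1+C\varepsilon)\}. \tag{2}$$

Their proof drops a factor $1/n$ from the statistic. The correctly scaled mixture is

$$T=\widetilde F_*/n,\qquad \sigma^2:=\mathbb ET=\tfrac12\,w\operatorname{trace}(\Sigma_0),\qquad w=\sum_iH_{ii}/m_i .$$

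The proof also treats the $\widehat\gamma_{ik}$, given the first batches, as exactly normal, independent across $k$, and equal in mean across $i$. None of these holds in general. Finally, it uses an $O_p$ bound as though it were deterministic. Section 4 shows that (2) fails both for $\widetilde F_*$ and for $T$.

### 3.2. *The corrected bound*

Let $c(m)=\mathbb E\chi_m/m^{1/2}$, and let $c\in\mathbb R^n$ have entries $c_i=c(m_i)$. Let $h_i\in[0,1]$ be the $i$th diagonal entry of the orthogonal projection onto the column space of $D^{1/2}Q$. Define

$$\kappa=\max_i\Big(\frac{h_i}{m_i}+\frac1{m_i^2}\Big)^{1/2},\qquad \beta=\Big(\frac2w\Big)^{1/2}\|Hc\|,\qquad \rho=6\varepsilon+\kappa+\beta .$$

When the $m_i$ are equal, $h_i=H_{ii}$ and $\beta=0$.

**Theorem 1.** *Under $H_0$, for any $d,n,m_1,\dots,m_n$ and any covariates with $\widehat\Sigma_X$ invertible, $\widehat F_*$ and $T$ can be defined on one probability space so that*

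$$\mathbb E\big|\widehat F_*^{1/2}-T^{1/2}\big|\le\rho\sigma. \tag{3}$$

*Moreover, for all $x\in\mathbb R$ and $0<t<1$,*

$$\mathbb P\{T\le x(1-t)\}-6\Big(\frac\rho t\Big)^{1/2}\le\mathbb P(\widehat F_*\le x)\le\mathbb P\{T\le x(1+t)\}+6\Big(\frac\rho t\Big)^{1/2}. \tag{4}$$

The following remarks relate the theorem to the claims of ACL.

*Remark 1.* (Equal sample sizes) Suppose that $m_i=m$ for all $i$, that $\max_iH_{ii}\le Kd/n$, and that $n\le Kdm$. Then $\kappa^2\le2K\varepsilon^2$, so $\rho\le K'\varepsilon$ with $K'=6+(2K)^{1/2}$. Take $t=C\varepsilon<1$ in (4). This gives (2), with $T$ in place of $\widetilde F_*$, up to an additive error $6(K'/C)^{1/2}$ that is uniform in $x$. As $\varepsilon\to0$, the coupling satisfies $\widehat F_*=T\{1+O_p(\varepsilon)\}$. No condition of the form $m\gg d$ is required.

*Remark 2.* (Asymptotic null distribution) For fixed $d$ and $p$,

$$\sup_x|\mathbb P(\widehat F_*\le x)-\mathbb P(T\le x)|=O(\rho^{1/3}).$$

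Indeed, in polar coordinates $\log T$ is the sum of $\log\chi^2_{dp}$ and an independent variable. Its density is thus bounded by a constant depending only on $dp$, and we may take $t=\rho^{1/3}$ in (4).

*Remark 3.* (Unequal sample sizes) The term $\beta$ arises because a sample standard deviation has a bias that depends on the sample size. The classical correction (Holtzman, 1950) removes it.

**Corollary 1.** *If each $\widehat\gamma_{ik}$ in (1) is replaced by $\widehat\gamma_{ik}/c_i$, then Theorem 1 holds with $\rho=6\varepsilon+4\kappa/3$. This tends to zero whenever $d/N\to0$ and $\min_im_i\to\infty$, for any covariates.*

## 4. Counterexamples

The next result shows why the printed bound has to change. Parts (ii)–(iv) use a covariate with two values. The fitted standard deviations are then group averages, so they are nonnegative.

**Proposition 1.** *Assume $H_0$. In (ii)–(iv), let $d=p=1$ and $\Sigma_0=1$.*

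*(i) If the $m_i$ are equal and $n\ge3$, then (2) fails for every $C>0$, even if $C$ depends on all the parameters.*

*(ii) Let $n=3$, $(X_1,X_2,X_3)=(2,-1,-1)$ and $m_i=m$. For every $m$ and every $t<1/4$, the inequality $\mathbb P\{T\le x(1-t)\}\le\mathbb P(\widehat F_*\le x)$ fails for all large $x$.*

*(iii) Let half of the $X_i$ equal $1$ and half equal $-1$, and let $m_i=m$ be fixed. As $n\to\infty$, $2m\widehat F_*$ converges in law to $\nu_m\chi_1^2$ with $\nu_m\le1-1/(32m)$, whereas $2mT\sim\chi_1^2$.*

*(iv) With the covariates of (iii), let $m_i=2m$ if $X_i=1$ and $m_i=m$ otherwise. If $m\to\infty$ and $n/m\to\infty$, the test that compares $\widehat F_*$ with a quantile of $T$, at any fixed nominal level, has size tending to one.*

Part (i) forces the rescaling. Part (ii) shows that an additive error is needed, even under the conditions of Remark 1. Part (iii) shows that the term $1/m_i$ in $\kappa$ cannot be dropped, and part (iv) does the same for $\beta$. In (iii) and (iv) we have $N/d\to\infty$, so that condition alone does not give the limit claimed in Remark 1 of ACL.

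## 5. Discussion

Under Gaussian sampling, the mixture proposed by ACL, divided by $n$, approximates the null distribution in the sense of (4) whenever $\rho$ is small. Cell counts that vary with the covariates can invalidate the test, and Corollary 1 gives a remedy.

Theorem 1 is weaker than the false statement (2), and we do not claim that it is the best possible replacement. We have not shown that the leverage term $h_i/m_i$ is necessary. The constants and the form of the additive error have not been optimized. Non-Gaussian cells, estimation of the mixture weights and the test for partial effects are not treated.

## 6. Appendix - Proofs

We use two classical results.

* If symmetric matrices $M,M'$ have eigenvalues $\mu_k,\mu'_k$ in decreasing order, then $\sum_k(\mu_k-\mu_k')^2\le\|M-M'\|_{\rm F}^2$ (Hoffman & Wielandt, 1953).
* Two integrable real random variables $V,V'$ have a coupling for which $\mathbb E|V-V'|$ equals the supremum of $|\mathbb E\psi(V)-\mathbb E\psi(V')|$ over 1-Lipschitz $\psi$ (Villani, 2009, Theorem 5.10).

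The first two lemmas handle non-normality. The other two handle the estimated eigenvectors.

**Lemma 1.** *Let $R\sim\chi_m$ and $a=m^{1/2}$, and put*

$$\xi=R-\mathbb ER,\qquad\theta=\frac{R-a}{2(R+a)},\qquad\zeta=\frac{\theta^2-\mathbb E\theta^2}{a}.$$

*For bounded $\phi$ with a bounded continuous derivative,*

$$\mathbb E\{\xi\phi(R)\}=\mathbb E\{(\tfrac12+\theta)\phi'(R)\}+\mathbb E\{\zeta\phi(R)\}. \tag{5}$$

*Moreover, $c(m)=1-(\frac14-\mathbb E\theta^2)/m$, and*

$$\mathbb E\xi^2\le\mathbb E(R-a)^2\le\frac12,\qquad\mathbb E\theta^2\le\frac1{8m},\qquad|\mathbb E\theta|\le\frac1{4m},\qquad\mathbb E\zeta^2\le\frac1{32m^2}.$$

*Proof.* The density $g(r)\propto r^{m-1}e^{-r^2/2}$ of $R$ satisfies

$$-\frac{d}{dr}\Big\{\frac{r\,g(r)}{r+a}\Big\}=\Big\{r-a+\frac r{(r+a)^2}\Big\}g(r).$$

We have $R/(R+a)=\frac12+\theta$ and $R/(R+a)^2=(\frac14-\theta^2)/a$. Integration by parts has no boundary terms, and gives

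$$\mathbb E\big[\{R-a+(\tfrac14-\theta^2)/a\}\phi(R)\big]=\mathbb E\{(\tfrac12+\theta)\phi'(R)\}.$$

The choice $\phi=1$ yields $a-\mathbb ER=(\frac14-\mathbb E\theta^2)/a$. This is the formula for $c(m)$, and substituting it back gives (5).

Since $\mathbb ER^2=a^2$, we get $\mathbb E(R-a)^2=2a(a-\mathbb ER)\le\frac12$. The bounds on $\mathbb E\theta^2$ and $\mathbb E\zeta^2$ now follow from $|\theta|\le|R-a|/(2a)$ and $\theta^4\le\theta^2/4$. Finally,

$$\theta=\frac{R-a}{4a}-\frac{(R-a)^2}{4a(R+a)},$$

so $|\mathbb E\theta|\le1/(16m)+1/(8m)\le 1/(4m)$. □

**Lemma 2.** *Let $\xi$ have independent coordinates, the $l$th being a centred $\chi_{m_l}$ variable, and let $z\sim N(0,I/2)$. Let the matrix $A$ have columns $A_l$, and let $\Pi$ be the orthogonal projection onto its row space. For every 1-Lipschitz $f$,*

$$|\mathbb Ef(A\xi)-\mathbb Ef(Az)|^2\le\frac12\sum_l\|A_l\|^2\Big(\frac{\Pi_{ll}}{m_l}+\frac1{m_l^2}\Big).$$

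*Proof.* By convolution with a narrow Gaussian kernel, we may assume that $f$ is smooth with bounded second derivatives. Take $z$ independent of $\xi$, and put $\Phi(y)=f(Ay)$ and $y_s=\xi\cos s+z\sin s$. Let $\theta_l,\zeta_l$ be as in Lemma 1, and let $\Theta=\operatorname{diag}(\theta_l)$.

Differentiate in $s$, then apply (5) to each $\xi_l$ and Gaussian integration by parts to each $z_l$. The terms with coefficient $\frac12$ cancel, leaving

$$\frac d{ds}\mathbb E\Phi(y_s)=-\sin s\cos s\sum_l\mathbb E\{\theta_l\,\partial_l^2\Phi(y_s)\}-\sin s\;\mathbb E\langle\zeta,\nabla\Phi(y_s)\rangle .$$

Because $\Pi A^\top=A^\top$, we have $\Pi\nabla^2\Phi=\nabla^2\Phi$. Another Gaussian integration by parts therefore gives

$$\sin s\;\mathbb E\{\partial_l^2\Phi(y_s)\mid\xi\}=2\,\mathbb E\{(\Pi z)_l\,\partial_l\Phi(y_s)\mid\xi\}.$$

Hence the derivative equals $-\mathbb E\langle2\cos s\,A\Theta\Pi z+\sin s\,A\zeta,\nabla f(Ay_s)\rangle$. Integrating over $[0,\pi/2]$ and using $\|\nabla f\|\le1$,

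$$|\mathbb Ef(A\xi)-\mathbb Ef(Az)|^2\le\big(2\,\mathbb E\|A\Theta\Pi z\|+\mathbb E\|A\zeta\|\big)^2\le4\,\mathbb E\|A\Theta\Pi\|_{\rm F}^2+2\,\mathbb E\|A\zeta\|^2 .$$

By independence and Lemma 1,

$$\mathbb E\|A\Theta\Pi\|_{\rm F}^2=\sum_l\operatorname{var}(\theta_l)\|A_l\|^2\Pi_{ll}+\|A(\mathbb E\Theta)\Pi\|_{\rm F}^2\le\sum_l\|A_l\|^2\Big(\frac{\Pi_{ll}}{8m_l}+\frac1{16m_l^2}\Big),$$

and $\mathbb E\|A\zeta\|^2\le\sum_l\|A_l\|^2/(32m_l^2)$. Substitution completes the proof. □

**Lemma 3.** *If $G$ is an $m\times d$ matrix of independent standard normal variables, then $\operatorname{var}(\|Gb\|-\|Gb'\|)\le\|b-b'\|^2$ for all $b,b'\in\mathbb R^d$.*

*Proof.* Assume that $v=b-b'\neq0$, and put $b_s=b'+sv$, which vanishes for at most one $s$. For any other $s$, let $e=b_s/\|b_s\|$ and write $v=\alpha e+v_\perp$ with $v_\perp\perp e$. Almost surely,

$$\frac d{ds}\|Gb_s\|=\alpha\|Ge\|+\Big\langle\frac{Ge}{\|Ge\|},Gv_\perp\Big\rangle .$$

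Given $Ge$, the last term is $N(0,\|v_\perp\|^2)$. By Lemma 1, the derivative thus has variance at most $\alpha^2/2+\|v_\perp\|^2\le\|v\|^2$. Integrate over $[0,1]$ and apply Minkowski's inequality. □

**Lemma 4.** *Under $H_0$, the matrix $B=\widehat U^\top\Sigma_0^{1/2}\widehat U$ satisfies*

$$\mathbb E\|B-\Lambda^{1/2}\|_{\rm F}^2\le\frac{4(d+1)}{N-1}\operatorname{trace}(\Sigma_0)\le16\,\varepsilon^2\operatorname{trace}(\Sigma_0).$$

*Proof.* Let $L=\widehat U^\top S^{1/2}\widehat U$, the diagonal matrix of ordered eigenvalues of $S^{1/2}$, and let $\Delta=\|S^{1/2}-\Sigma_0^{1/2}\|_{\rm F}$. Then $\|B-L\|_{\rm F}=\Delta$, and $\|L-\Lambda^{1/2}\|_{\rm F}\le\Delta$ by the Hoffman–Wielandt inequality. So $\|B-\Lambda^{1/2}\|_{\rm F}\le2\Delta$.

Let $u_k$ be orthonormal eigenvectors of $\Sigma_0$. If $\lambda_k>0$, the factorization $S-\lambda_kI=(S^{1/2}+\lambda_k^{1/2}I)(S^{1/2}-\lambda_k^{1/2}I)$ gives

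$$\mathbb E\|(S^{1/2}-\Sigma_0^{1/2})u_k\|^2\le\frac{\mathbb E\|(S-\lambda_kI)u_k\|^2}{\lambda_k}=\frac{\operatorname{trace}(\Sigma_0)+\lambda_k}{N-1}.$$

The equality holds because $S$ has the law of an average of $N-1$ independent copies of $YY^\top$, where $Y\sim N_d(0,\Sigma_0)$, and

$$\mathbb E\{\|Y\|^2(u_k^\top Y)^2\}=\lambda_k\operatorname{trace}(\Sigma_0)+2\lambda_k^2 .$$

If $\lambda_k=0$, then $Su_k=0$ almost surely and the corresponding term vanishes. Sum over $k$, and note that $N\ge n\ge2$. □

*Proof of Theorem 1.* Let $G_1,\dots,G_n$ be independent standard normal matrices of sizes $m_i\times d$, independent of the first batches. Given those batches, the vectors $\widehat U^\top Y_{ij}^{(2)}$ are independent $N_d(0,B^2)$. We may therefore take $\widehat\gamma_{ik}=m_i^{-1/2}\|G_iB_k\|$, where $B_k$ is the $k$th column of $B$.

For a $d\times d$ matrix $M$ with columns $M_k$, let $V(M)$ be the $d\times p$ matrix whose $k$th row is

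$$\sum_i\big(m_i^{-1/2}\|G_iM_k\|-c_i\|M_k\|\big)\,q_i^\top .$$

For fixed $M$, these summands are independent and centred. We compare $\widehat\Gamma Q$ with $V(B)$, then with $V(\Lambda^{1/2})$, and then with a normal vector.

First, the $k$th row of $\widehat\Gamma Q-V(B)$ is $\|B_k\|\,c^\top Q$. Since $\|B\|_{\rm F}^2=\operatorname{trace}(\Sigma_0)$,

$$\|\widehat\Gamma Q-V(B)\|_{\rm F}=\{\operatorname{trace}(\Sigma_0)\}^{1/2}\|Hc\|=\beta\sigma. \tag{6}$$

Second, condition on $B$, add the variances over $i$ using Lemma 3, and apply Lemma 4:

$$\mathbb E\|V(B)-V(\Lambda^{1/2})\|_{\rm F}^2\le w\,\mathbb E\|B-\Lambda^{1/2}\|_{\rm F}^2\le32\,\varepsilon^2\sigma^2. \tag{7}$$

Third, the rows of $V(\Lambda^{1/2})$, stacked into one vector, equal $A\xi$. Here the $\xi_{ik}$ are the centred norms of the columns of the $G_i$, so they are independent centred $\chi_{m_i}$ variables. The matrix $A$ is block diagonal with blocks $\lambda_k^{1/2}Q^\top D^{1/2}$. Its column $l=(i,k)$ has squared norm $\lambda_kH_{ii}/m_i$, and $\Pi_{ll}=h_i$ whenever $\lambda_k>0$.

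For $z\sim N(0,I/2)$, the $k$th block of $Az$ has covariance $\lambda_kQ^\top DQ/2$, whose eigenvalues are $\eta_{ks}^*/n$. So $\|Az\|^2$ has the law of $T$. For 1-Lipschitz $\psi$, Lemma 2 with $f=\psi(\|\cdot\|)$ gives

$$\big|\mathbb E\psi\{\|V(\Lambda^{1/2})\|_{\rm F}\}-\mathbb E\psi(T^{1/2})\big|\le\kappa\sigma. \tag{8}$$

By (6)–(8) and the triangle inequality, $|\mathbb E\psi(\widehat F_*^{1/2})-\mathbb E\psi(T^{1/2})|\le\rho\sigma$. Duality now gives (3).

It remains to deduce (4). The weights $\eta$ of the mixture $T$ are nonnegative and sum to $\sigma^2$. Hence, for $u>0$,

$$\mathbb P(T\le u^2\sigma^2)\le e^{1/2}\,\mathbb Ee^{-T/(2u^2\sigma^2)}=e^{1/2}\prod_\eta\Big(1+\frac\eta{u^2\sigma^2}\Big)^{-1/2}\le e^{1/2}u .$$

Take $u=(\rho/t)^{1/2}$. By (3) and Markov's inequality,

$$\mathbb P\big(|\widehat F_*^{1/2}-T^{1/2}|>tT^{1/2}/4\big)\le e^{1/2}u+\frac{4\rho}{tu}\le6\Big(\frac\rho t\Big)^{1/2}.$$

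Outside this event, $(1-t)\widehat F_*\le T\le(1+t)\widehat F_*$, because $(1-t)(1+t/4)^2\le1\le(1+t)(1-t/4)^2$ for $0<t<1$. This proves (4). □

*Proof of Corollary 1.* Let $\widehat\Gamma'$ have entries $\widehat\gamma_{ik}/c_i$. Since $Q^\top\mathbf 1=0$, the matrix $\widehat\Gamma'Q$ is $V(B)$ with its $i$th summand divided by $c_i$. Lemma 1 gives $0\le c_i^{-1}-1\le1/(3m_i)$, and so

$$\mathbb E\|\widehat\Gamma'Q-V(B)\|_{\rm F}^2\le\frac{\operatorname{trace}(\Sigma_0)}2\sum_i\frac{H_{ii}}{m_i}\cdot\frac1{9m_i^2}\le\frac{\kappa^2\sigma^2}9 .$$

Use this in place of (6). The last assertion follows from $\kappa^2\le2/\min_im_i$. □

*Proof of Proposition 1.* (i) If $C\varepsilon>1$, the left inequality in (2) fails for $x<0$. Otherwise the right inequality gives $\mathbb P(\widehat F_*\le x)\le\mathbb P(\widetilde F_*\le2x)$ for all $x\ge0$, and hence $\mathbb E\widehat F_*\ge n\sigma^2/2$. But $\beta=0$, so (6) and Lemma 1 give $\mathbb E\widehat F_*=\mathbb E\|V(B)\|_{\rm F}^2\le\sigma^2$. These are incompatible for $n\ge3$.

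In the remaining parts, $\widehat F_*=(\sum_iq_iR_i/m_i^{1/2})^2$ with independent $R_i\sim\chi_{m_i}$.

(ii) Here $m\widehat F_*=(2R_1-R_2-R_3)^2/6$ and $2mT\sim\chi_1^2$. Since $R_1$ is stochastically at least $\chi_1$, as $y\to\infty$ we have

$$\mathbb P(m\widehat F_*>y)\ge\mathbb P(R_2+R_3\le1)\,\mathbb P\{2R_1>(6y)^{1/2}+1\}\ge e^{-\{3/4+o(1)\}y}.$$

On the other hand, $\mathbb P\{mT>y(1-t)\}=e^{-\{1-t+o(1)\}y}$, which is eventually smaller when $t<1/4$.

(iii) Here $q_i=\pm n^{-1/2}$, and the central limit theorem gives the stated limit with $\nu_m=2\operatorname{var}(R_1)$. In Lemma 1, $a-\mathbb ER\ge1/(8a)$. Thus $\operatorname{var}(R_1)=\mathbb E(R-a)^2-(a-\mathbb ER)^2\le\frac12-1/(64m)$.

(iv) By Lemma 1, $c(2m)-c(m)\ge1/(8m)-1/(8m^2)\ge1/(16m)$ for $m\ge2$. So $\sum_iq_iR_i/m_i^{1/2}$ has mean at least $n^{1/2}/(32m)$ and variance at most $1/(2m)$. By Chebyshev's inequality, $m\widehat F_*\to\infty$ in probability, whereas $mT\sim\frac38\chi_1^2$. □

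## References

Auddy, A., Cai, T. T. & Li, H. (2024). Regressing multivariate Gaussian distribution on vector covariates for co-expression network analysis. Manuscript.

Flury, B. N. (1984). Common principal components in k groups. *Journal of the American Statistical Association* **79**, 892–898.

Hoffman, A. J. & Wielandt, H. W. (1953). The variation of the spectrum of a normal matrix. *Duke Mathematical Journal* **20**, 37–39.

Holtzman, W. H. (1950). The unbiased estimate of the population variance and standard deviation. *American Journal of Psychology* **63**, 615–617.

Ledoux, M., Nourdin, I. & Peccati, G. (2015). Stein's method, logarithmic Sobolev and transport inequalities. *Geometric and Functional Analysis* **25**, 256–306.

Liaw, C., Mehrabian, A., Plan, Y. & Vershynin, R. (2017). A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis*. Springer. arXiv:1603.00897.

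Nourdin, I., Peccati, G. & Réveillac, A. (2010). Multivariate normal approximation using Stein's method and Malliavin calculus. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **46**, 45–58.

Petersen, A., Liu, X. & Divani, A. A. (2021). Wasserstein F-tests and confidence bands for the Fréchet regression of density response curves. *The Annals of Statistics* **49**, 590–611.

Petersen, A. & Müller, H.-G. (2019). Fréchet regression for random objects with Euclidean predictors. *The Annals of Statistics* **47**, 691–719.

Schechtman, G. (2006). Two observations regarding embedding subsets of Euclidean spaces in normed spaces. *Advances in Mathematics* **200**, 125–135.

Song, W., Dubey, P., Müller, H.-G. & Petersen, A. (2026). Inference for Fréchet regression. arXiv:2605.19519.

Stein, C. (1986). *Approximate Computation of Expectations*. Institute of Mathematical Statistics.

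Villani, C. (2009). *Optimal Transport: Old and New*. Springer.

Xia, L., Feng, O. Y., Feng, Y., Xu, M. & Samworth, R. J. (2026). Is the regression F-test doubly robust? arXiv:2609.39905.

Xu, H. & Li, H. (2024). Wasserstein F-tests for Fréchet regression on Bures-Wasserstein manifolds. arXiv:2404.03878.

Xu, H. & Li, H. (2025). Test of partial effects for Fréchet regression on Bures-Wasserstein manifolds. arXiv:2506.23487.

Yazar, S., Alquicira-Hernandez, J., Wing, K. et al. (2022). Single-cell eQTL mapping identifies cell type–specific genetic control of autoimmune disease. *Science* **376**, eabf3041.
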